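# Robust prices of convex multi-asset options and uncertain correlation: a sharp iterated-logarithm law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal martingale optimal transport gives the highest arbitrage-free price of an option on $d$ assets when only single-asset vanilla prices are known. A much narrower stress test keeps a Black–Scholes model for each asset and maximises over the correlation process. We determine how far apart the two are for convex payoffs, including path-dependent ones. Fix the number of maturities, and take lognormal marginals from a compact family of term structures with positive forward variances. The least volatility multiplier with which the second price always covers the first is asymptotic to $\sqrt{\log\log d/(4\alpha)}$ as $d\to\infty$. Here $\alpha$ is an explicit overlap of the term structures up to the first fixing date. With deterministic correlations the least multiplier has exact order $(\log d)^{1/4}$. The order $\sqrt{\log\log d}$ persists for every market generated by local volatilities which are Lipschitz in the log-price and lie between two fixed positive constants.

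## 1. Introduction

The price of a derivative rests partly on market data and partly on modelling assumptions, and robust finance tries to separate the two contributions. At one end of the range of approaches are the model-free bounds of Hobson (1998), later recast as martingale optimal transport by Beiglböck et al. (2013) and Galichon et al. (2014). Near the other end are the uncertain parameter models of Avellaneda et al. (1995) and Lyons (1995), which keep a diffusion and let its coefficients vary.

For options on several assets, the liquid data consist mostly of calls and puts on the individual assets. The resulting model-free problem is the multi-marginal martingale optimal transport (MMOT) of Lim (2016). Eckstein, Guo, Lim and Obłój (2021) developed numerical methods for it, and used them to measure how additional single-asset information narrows the price bounds. For covariance payoffs with two dates and suitable marginals, Gaussian ones in particular, they proved that extremal models have perfectly correlated increments. Perfect dependence is also extremal for basket calls with one maturity, see Hobson et al. (2005). Beyond such cases the structure is harder to describe. Hiew et al. (2023) obtain a one-factor structure at the first date for two assets and supermodular payoffs, and show that it fails for three assets. Che et al. (2026) prove dual attainment for irreducible marginals.

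In practice one usually fixes a diffusion for each asset and varies only the correlation, which may depend on time and on the state, see Guyon (2017). This leaves out jumps, stochastic volatility and many copulas. It is also the problem which remains of MMOT once the whole law of each single asset is known. The distance between the two prices therefore measures both the model risk which a correlation stress test misses and the value of complete single-asset information. To our knowledge, this distance has not been determined for general convex payoffs.

In this paper we determine it, in units of volatility, when there are many assets. Suppose that the marginals are lognormal, with term structures from a fixed compact family. We ask for the least $\kappa$ such that, with all volatilities multiplied by $\kappa$, the worst-case correlation price exceeds the MMOT price of every convex payoff. Theorem 2.2 gives the answer
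$$\kappa\sim\sqrt{\frac{\log\log d}{4\alpha}},$$
where $\alpha$ is the share of variance which all the term structures accumulate simultaneously before the first fixing date. For European payoffs and constant volatilities, $\alpha=1$.

Above this threshold, correlation alone covers every model whose implied volatilities are at most the given ones. Below it, there is a market with a worst-of put, with payoff in $[0,1]$, which is worth almost $1$ in a calibrated martingale model and almost $0$ under every correlation process. If the correlations must be deterministic, the threshold rises to the order $(\log d)^{1/4}$.

These results are asymptotic. The extremal payoffs are far out of the money, and we do not obtain usable constants for moderate $d$. For payoffs which are Lipschitz in the way index options are, Corollary 3.4 gives an estimate which does not depend on $d$.

The closest comparison theorems are of a different kind. El Karoui et al. (1998) treat one asset and assume a bound on its spot volatility, whereas we only have bounds on implied volatilities. Van Handel (2025), strengthening a theorem of Talagrand, shows that subgaussian vectors are dominated in convex order by Gaussian ones. His hypothesis concerns all linear projections, and with information on the coordinates alone it costs a factor $\sqrt d$. Deschatre (2016) studies which laws can be reached by correlating two Brownian motions.

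Our proofs borrow three ideas. Simulating a law by selecting one of many independent samples is standard in information theory, see Harsha et al. (2010). Doubly exponential scales come from generic chaining, see Talagrand (2021). The sets in Section 4 come from the affine hashing of Carter and Wegman (1979). The main new tool is a tournament between sample paths, whose outcome each asset steers through its correlations.

The paper is organised as follows. Section 2 defines the prices and states the main theorem. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 treats local volatility surfaces.

## 2. The MMOT problem and uncertain correlation

We follow the notation of Eckstein et al. (2021). There are $d$ assets and maturities $t=1,\dots,T$, with $T$ fixed throughout. Prices are discounted and equal $1$ at time $0$. A path is a point $x=(x_{t,i})$ of $\mathcal X=(0,\infty)^{T\times d}$. Given laws $\check\mu=(\mu_{t,i})$ on $(0,\infty)$ with mean $1$, let $\Pi(\check\mu)$ be the set of their couplings and $\mathcal M(\check\mu)$ the subset under which the $d$ prices are jointly a martingale. We set
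$$\overline{\mathsf{MMOT}}(\check\mu,c)=\sup_{\pi\in\mathcal M(\check\mu)}\int c\,d\pi,\qquad \overline{\mathsf{OT}}(\check\mu,c)=\sup_{\pi\in\Pi(\check\mu)}\int c\,d\pi .$$
For $1\le m\le T$, let $\mathcal C_m$ be the set of convex functions $c:\mathcal X\to\mathbb R$ which depend only on the prices at dates $m,\dots,T$. Thus $\mathcal C_T$ consists of the convex European payoffs and $\mathcal C_1$ of all convex payoffs. Their expectations are well defined in $(-\infty,\infty]$.

We write $\preceq_{cx}$ for the convex order. For laws on the line with equal means, it is the pointwise order of call prices. By Strassen (1965), $\mu\preceq_{cx}\mu'$ holds if and only if a mean-preserving kernel takes $\mu$ to $\mu'$. Let $\mathrm{LN}(w)$ be the law of $\exp(\sqrt w Z-w/2)$, with $Z$ standard normal. For $\mu$ with mean $1$, the relation $\mu\preceq_{cx}\mathrm{LN}(w)$ says that the implied total variance of $\mu$ is at most $w$ at every strike.

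A *variance curve* is a vector $v$ with $0<v_1<\dots<v_T$. We put $v_0=0$ and interpolate linearly on $[0,T]$. We fix a nonempty compact set $\mathcal V$ of variance curves. A *market* is a vector $\mathbf v=(v^1,\dots,v^d)\in\mathcal V^d$, and its marginals are $\check\mu^{\mathbf v}=(\mathrm{LN}(v^i_t))$.

For a continuous martingale $M$ starting at $0$, write $\mathcal E(M)=\exp(M-\langle M\rangle/2)$. The *uncertain correlation price* with volatility multiplier $\kappa>0$ is
$$\mathsf{UC}_\kappa(\mathbf v,c)=\sup\ \mathbb E\,c\big((\mathcal E(M^i)_t)_{t,i}\big).$$
The supremum is over all continuous martingales $M^1,\dots,M^d$ on a common filtered probability space with $M^i_0=0$ and $\langle M^i\rangle=\kappa^2v^i$. Each asset then follows a Black–Scholes model, and the correlation is an arbitrary predictable process. We define $\mathsf{BS}_\kappa(\mathbf v,c)$ in the same way, with a correlation matrix which is deterministic and constant between consecutive maturities. For the marginals $\check\mu^{\mathbf v}$ we have
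$$\mathsf{BS}_1\le\mathsf{UC}_1\le\overline{\mathsf{MMOT}}\le\overline{\mathsf{OT}}.$$

**Lemma 2.1.** *Let $M^1,\dots,M^d$ be continuous martingales in a common filtration, with $M^i_0=0$ and $d\langle M^i\rangle\le\kappa^2dv^i$. Then $\mathbb E\,c(\mathcal E(M))\le\mathsf{UC}_\kappa(\mathbf v,c)$ for all $c\in\mathcal C_1$. If the covariation rates are deterministic and constant between maturities, the same holds with $\mathsf{BS}_\kappa$. In particular, both prices are nondecreasing in $\kappa$.*

*Proof.* Supply the missing quadratic variation by adding to each $M^i$ an integral against a new independent Brownian motion. Given the original $\sigma$-field, the new prices have conditional expectation $\mathcal E(M)$. Now apply Jensen's inequality. ∎

Our object of study is the critical multiplier
$$\kappa^{\mathsf{UC}}_{d,m}=\inf\big\{\kappa>0:\ \overline{\mathsf{MMOT}}(\check\mu^{\mathbf v},c)\le\mathsf{UC}_\kappa(\mathbf v,c)\ \text{ for all }\mathbf v\in\mathcal V^d,\ c\in\mathcal C_m\big\},$$
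together with its analogue $\kappa^{\mathsf{BS}}_{d,m}$. The *common clock* of $\mathcal V$ is
$$\alpha_m=\sum_{t=1}^m\ \min_{v\in\mathcal V}\frac{v_t-v_{t-1}}{v_T}\in(0,1].$$
We put $\alpha_0=0$ and again interpolate linearly, so that $v_T\,d\alpha\le dv$ for every $v\in\mathcal V$. Finally, let
$$\kappa^*_{d,m}=\sqrt{\frac{\log\log d}{4\alpha_m}}.$$

**Theorem 2.2.** *Fix $T$, $\mathcal V$ and $1\le m\le T$.*

(i) $\kappa^{\mathsf{UC}}_{d,m}/\kappa^*_{d,m}\to1$ *as $d\to\infty$.*

(ii) *There is $C=C(\mathcal V)$ such that $C^{-1}(\log d)^{1/4}\le\kappa^{\mathsf{BS}}_{d,m}\le C(\log d)^{1/4}$ for all large $d$.*

This follows from Lemma 2.1 and the more precise Theorems 3.1 and 4.1 below.

**Example 2.3.** For constant volatilities and equally spaced maturities, $\alpha_m=m/T$. The critical multiplier is then asymptotic to $\frac12\sqrt{\log\log d}$ for European payoffs, and to $\frac12\sqrt{T\log\log d}$ for general convex payoffs.

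**Example 2.4.** Section 4.2 of Eckstein et al. (2021) uses two term structures, with total volatilities $(0.1,0.11,0.2)$ and $(0.1,0.19,0.2)$. For this family $(\alpha_1,\alpha_2,\alpha_3)=(0.25,0.3025,0.4)$. The mismatch at the middle maturity thus raises the asymptotic European multiplier by the factor $0.4^{-1/2}$.

## 3. The Upper Bound – a tournament approach

The upper bound needs neither flat smiles nor the martingale constraint.

**Theorem 3.1.** *Let $\delta>0$. There are $d_0=d_0(\mathcal V,\delta)$ and $C=C(\mathcal V)$ such that the following holds for $d\ge d_0$. If $\mathbf v\in\mathcal V^d$ and $\mu_{t,i}\preceq_{cx}\mathrm{LN}(v^i_t)$ for all $t,i$, then every $c\in\mathcal C_m$ satisfies*
$$\overline{\mathsf{OT}}(\check\mu,c)\le\mathsf{UC}_{(1+\delta)\kappa^*_{d,m}}(\mathbf v,c)\qquad\text{and}\qquad\overline{\mathsf{OT}}(\check\mu,c)\le\mathsf{BS}_{C(\log d)^{1/4}}(\mathbf v,c).$$

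The plan is to draw many paths from a given coupling and let a Brownian motion select one of them. Taking asset $i$ as numeraire adds a drift to the Brownian motion, and so biases the selection. We show that a small drift produces as much bias as is needed. We first prove two preliminary results.

### 3.1. Steering a tournament

For $n\ge2$ and independent standard normal $Z_1,\dots,Z_n$, put
$$e_n=\mathbb E\max_jZ_j,\qquad\psi_n(\theta)=n\,\mathbb P\big(Z_1+\theta>\max_{j\ge2}Z_j\big).$$
Recall that $e_n\sim\sqrt{2\log n}$.

**Lemma 3.2.** *For all $\theta\in\mathbb R$ we have $e^{\theta e_n-\theta^2/2}\le\psi_n(\theta)\le e^{\theta e_n}$. For $j\ge2$, the probability that $Z_j$ is the largest of $Z_1+\theta,Z_2,\dots,Z_n$ is at most $1/(n-1)$. If $\theta\ge0$, it is at most $\min(1/n,e^{-\theta^2/4})$.*

*Proof.* A change of measure and symmetry give $\psi_n(\theta)=\mathbb E\exp(\theta\max_jZ_j-\theta^2/2)$. The lower bound is Jensen's inequality. The upper bound is Gaussian concentration: $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2/2}$ for a $1$-Lipschitz function $f$ of a standard normal vector (Boucheron et al., 2013, Theorem 5.5). The remaining claims follow from symmetry and from $\mathbb P(Z_j-Z_1>\theta)\le e^{-\theta^2/4}$ for $\theta\ge0$. ∎

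A *tournament* is specified by integers $2\le n_0<\dots<n_N$ with $q_k=n_k/n_{k-1}\in\mathbb N$, and by a probability vector $(\eta_0,\dots,\eta_N)$. Given a law $\nu$ on $\mathcal X$, it runs as follows, with all random inputs independent.

1. Candidates $j=1,\dots,n_N$ receive labels $\xi_j\sim\nu$. They form the pool $P_N$.
2. In round $k=N,\dots,1$, the pool $P_k$ is cut into $q_k$ consecutive blocks of size $n_{k-1}$. The scores of the blocks are the coordinates of a standard normal vector $Z^k$. The block with the highest score becomes $P_{k-1}$.
3. In the final, an index $H\sim\eta$ is drawn, and all $n_N$ candidates receive scores from a standard normal vector $Z^0$. The winner $J$ is the member of $P_H$ with the highest score.

Since $J$ is independent of the labels, $\xi_J\sim\nu$. To *steer* the tournament is to add shift vectors to $Z^N,\dots,Z^0$ before the scores are compared. The shift in round $k\ge1$ may depend on the labels and on $P_k$. The shift in the final may depend on the labels, on all the pools and on an auxiliary independent uniform variable. The size of a shift is its Euclidean norm.

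**Proposition 3.3.** *Let $b\ge1$ and $0<\varepsilon<1/10$.*

(i) *There is $C=C(b,\varepsilon)$ such that for each $R\ge C$ there is a tournament, with $1\le N\le\log R/\log(1+\varepsilon)$, which has the following property. Let $\nu$ be a law on $\mathcal X$, let $0<\sigma\le b$, and let $g$ be measurable with*
$$0\le g\le R\quad\nu\text{-a.s.},\qquad\nu(g>r)\le be^{-r^2/2}\quad(r\ge0).$$
*Then there are shifts for rounds $N,\dots,1$, each of size at most*
$$\theta:=\sigma\sqrt{\varepsilon/2}\ \frac{1+\varepsilon}{1-\varepsilon},$$
*such that, for every probability density $L$ with respect to $\nu$ with $|\log L|\le\sigma g+b$ and every bounded measurable $\varphi$, some shift of size at most $C$ in the final gives*
$$\mathbb E\,\varphi(\xi_J)\ge\int\varphi L\,d\nu.$$

(ii) *For each $R\ge6$, a tournament with $N=0$ has the same property, with a shift of size at most $8\sqrt{bR}$ in the final.*

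*Proof.* **Step 1: parameters.** Put $r_k=r_0(1+\varepsilon)^k$ and $A_k=e^{b(r_{k+1}+1)}$. Note that $L\le A_k$ on $\{g\le r_{k+1}\}$. Let $n_k$ be the largest power of $2$ not exceeding $e^{(1-\varepsilon)r_k^2/2}$, and let $\eta_k=2^{-k}A_k^{-4}$ for $k\ge1$. We fix $r_0=r_0(b,\varepsilon)\ge1$ so large that, for all $k\ge1$,
$$e_{q_k}\ge(1-\varepsilon)\sqrt{2\varepsilon}\,r_{k-1},\qquad\prod_{l\ge1}\frac{q_l}{q_l-1}\le2,\qquad n_k\,be^{-r_k^2/2}\le\eta_k,\tag{3.1}$$
$$\psi_{n_k}(20b)\ge24\cdot4^kA_k^6,\tag{3.2}$$
$$A_0\ge576,\qquad n_0\ge A_0^6.\tag{3.3}$$
This is possible because, for large $r_0$, we have $\log q_k\ge(1-\varepsilon)\varepsilon r_{k-1}^2$, $e_{n_k}\ge r_k/2$ and $k\le r_k/(\varepsilon r_0)$. For (3.2) we also use Lemma 3.2.

Given $R>r_1$, let $N$ be the least integer with $r_{N+1}\ge R$. It satisfies the stated bounds. Put $\eta_0=1-\sum_{k=1}^N\eta_k$. Then
$$\sum_{k\ge1}\eta_k\le\tfrac14,\qquad\sum_{k\ge1}\eta_kA_k\le A_0^{-3}.\tag{3.4}$$

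**Step 2: the rounds suppress labels with large $g$.** In round $k$, if $P_k$ contains a candidate with $g(\xi_j)>r_k$, subtract $\theta$ from the score of the block containing the first such candidate. Otherwise do nothing. By Lemma 3.2 and (3.1),
$$\psi_{q_k}(-\theta)\le e^{-\sigma(r_{k+1}-r_k)}.$$

Fix a candidate $j$ and condition on $\xi_j=x$. Let $P_k(j)$ be the block of size $n_k$ containing $j$, which is a deterministic set. For $1\le k\le N$, let $E_k$ be the event that some other member of $P_k(j)$ has a label with $g>r_k$. By (3.1), $\mathbb P(E_k)\le\eta_k$.

Given all the labels, the probability that $j\in P_k$ is $(n_k/n_N)\Psi_k$, where $\Psi_k=\prod_{k<l\le N}F_l$. Here $F_l/q_l$ is the probability that $P_{l-1}(j)$ wins round $l$ when $P_l=P_l(j)$. We always have $F_l\le q_l/(q_l-1)$. Outside $E_l$,
$$F_l=1\ \text{ if }g(x)\le r_l,\qquad F_l\le e^{-\sigma(r_{l+1}-r_l)}\ \text{ if }g(x)>r_l.$$
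Let $k'$ be the maximum of $k$ and of all $l$ for which $E_l$ occurs. Telescoping over $l>k'$, and using $g(x)\le r_{N+1}$, we obtain
$$\Psi_k\le2e^{-\sigma(g(x)-r_{k'+1})}\le2A_{k'}L(x).$$
Consequently
$$\Psi_k\le2L(x)(A_k+\Theta),\qquad\text{where }\ \Theta=\sum_{l=1}^NA_l\mathbf 1_{E_l}\ \text{ and }\ \mathbb E\Theta\le A_0^{-3}.\tag{3.5}$$

**Step 3: the final promotes labels with large $\varphi$.** Subtracting a constant, we assume that $\int\varphi L\,d\nu=0$. Put $a=\int\varphi^+L\,d\nu=\int\varphi^-L\,d\nu$. Split $\{\varphi>0\}$ into
$$S_0=\{\varphi>0,\ g\le r_1\},\qquad S_k=\{\varphi>0,\ r_k<g\le r_{k+1}\}\quad(1\le k\le N).$$
Some $p$ satisfies $\int_{S_p}\varphi L\,d\nu\ge2^{-p-1}a$, and hence
$$\int_{S_p}\varphi\,d\nu\ge2^{-p-1}a/A_p.\tag{3.6}$$
Choose uniformly one member of $P_p$ with label in $S_p$, if there is any, and *promote* it by adding $\theta'$ to its final score. We take $\theta'=20b$ if $p\ge1$ and $\theta'=\sqrt{8\log n_0}$ if $p=0$.

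Let $G_k/n_k$ be the probability that $j$ has the highest final score in $P_k$, given the labels and given $j\in P_k$. The density of $\xi_J$ with respect to $\nu$ is the average over $j$ of
$$f_j(x)=\sum_{k=0}^N\eta_k\,\mathbb E[\Psi_kG_k\mid\xi_j=x].$$
If $\varphi(x)\le0$, then $j$ is never promoted, so $G_k\le1$. By (3.4) and (3.5), for such $x$,
$$f_j(x)\le2L(x)\big(A_0\,\mathbb E[G_0\mid\xi_j=x]+2A_0^{-3}\big)\le6A_0L(x).\tag{3.7}$$
In particular $\mathbb E\varphi^-(\xi_J)\le6A_0a$.

**Step 4: comparison of the two parts.** We must show that $\mathbb E\varphi^+(\xi_J)\ge\mathbb E\varphi^-(\xi_J)$.

Suppose that $p\ge1$ and $x\in S_p$. With probability at least $1/2$ no $E_l$ occurs. Then $\Psi_p=1$, and $j$ is the only member of $P_p(j)$ with label in $S_p$. Thus $f_j(x)\ge\frac12\eta_p\psi_{n_p}(20b)$. By (3.2) and (3.6), $\mathbb E\varphi^+(\xi_J)\ge6A_pa$, which suffices.

Suppose now that $p=0$, and put $s=\nu(S_0)$. When a candidate is promoted, each other member of $P_0$ beats it with probability at most $n_0^{-2}$. So the promoted candidate has the highest score in $P_0$ with probability at least $1/2$. Let $x\in S_0$. By (3.4) and Markov's inequality, with probability at least $1/4$ no $E_l$ occurs and $P_0(j)$ has at most $2n_0s$ other labels in $S_0$. Since $\eta_0\ge1/2$,
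$$f_j(x)\ge\frac{n_0}{16(1+2n_0s)}\qquad(x\in S_0).$$

If $s\le n_0^{-1/2}$, this and (3.6) give $\mathbb E\varphi^+(\xi_J)\ge\sqrt{n_0}\,a/(96A_0)$, which is at least $6A_0a$ by (3.3).

If $s>n_0^{-1/2}$, they give $\mathbb E\varphi^+(\xi_J)\ge a/(96A_0)$. In this case, whenever $\varphi(x)\le0$,
$$\mathbb E[G_0\mid\xi_j=x]\le n_0^{-1}+(1-s)^{n_0-1}\le2/n_0.$$
The first inequality in (3.7) then yields $\mathbb E\varphi^-(\xi_J)\le8A_0^{-3}a\le a/(96A_0)$. This proves (i).

For (ii), take $N=0$, $\eta_0=1$, $r_1=R$ and $n_0=\lceil A_0^6\rceil$. Only the case $p=0$ arises. There are no events $E_l$, and of (3.1)–(3.3) the argument needs only (3.3), which holds. Finally $\sqrt{8\log n_0}\le8\sqrt{bR}$. ∎

### 3.2. From tournaments to prices

*Proof of Theorem 3.1.* **Step 1: reductions.** Fix $\pi\in\Pi(\check\mu)$. Apply independently to each coordinate a mean-preserving kernel from $\mu_{t,i}$ to $\mathrm{LN}(v^i_t)$. This can only increase $\int c\,d\pi$, so we may assume that $\check\mu=\check\mu^{\mathbf v}$. By monotone convergence, we may also replace $c$ by the maximum of finitely many of its supporting affine functions. There are then bounded measurable functions $\varphi_{t,i}$ such that
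$$c(y)\ge c(x)+\sum_{t\ge m}\sum_i\varphi_{t,i}(x)(y_{t,i}-x_{t,i}).\tag{3.8}$$

Put $\sigma_i=\sqrt{v^i_T}$, $b=4T+\max_{\mathcal V}v_T$, $R=4\sqrt{\log d}$ and
$$g_i(x)=\max_t\frac{|\log x_{t,i}+v^i_t/2|}{\sqrt{v^i_t}},\qquad g^*=\max_ig_i,\qquad\mathcal R=\{g^*\le R\}.$$
Then $\pi(g_i>r)\le2Te^{-r^2/2}$ and $|\log x_{t,i}|\le\sigma_ig_i+\sigma_i^2/2$. For large $d$,
$$\pi(g^*>r)\le e^{-r^2/4}\qquad(r\ge R).\tag{3.9}$$
So, for large $d$, we have $\pi(\mathcal R)\ge1/2$ and, by Cauchy–Schwarz, $\int_{\mathcal R}x_{t,i}\,d\pi\ge1/2$. Hence Proposition 3.3(i) applies to $\sigma_i$, $g_i$, $\varphi_{t,i}$ and
$$\nu=\pi(\,\cdot\mid\mathcal R),\qquad L_{t,i}=x_{t,i}\Big/\int x_{t,i}\,d\nu.$$
The tournament is the same for all $(t,i)$. The shifts $\theta^k_i$ in rounds $k\ge1$ depend on $i$ but not on $t$.

**Step 2: paths outside $\mathcal R$.** Let $\bar\Phi$ be the standard normal tail function. Since $1/\bar\Phi(r/2)\le e^{r^2/6}$ for large $r$, (3.9) shows that $\mathbf 1_{\mathcal R^c}\,d\pi/\bar\Phi(g^*/2)$ has mass at most $1$ for large $d$. Let $\zeta$ have this law, with the remaining mass at a cemetery point. Let $Z^*$ be standard normal. We take $\zeta$, $Z^*$ and the tournament to be independent. Define
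$$X^*=\begin{cases}\zeta&\text{if }\zeta\in\mathcal R^c\text{ and }Z^*>g^*(\zeta)/2,\\ \xi_J&\text{otherwise.}\end{cases}$$
Without any shifts, $X^*\sim\pi$.

For given $(t,i)$ and $\zeta\in\mathcal R^c$, shift $Z^*$ by the solution $\theta^*$ of
$$\bar\Phi\big(g^*(\zeta)/2-\theta^*\big)=\zeta_{t,i}\,\bar\Phi\big(g^*(\zeta)/2\big).$$
When $R\ge32b$, a solution with $|\theta^*|\le8b$ exists. Indeed $-(\log\bar\Phi)'(y)\ge y\ge g^*/4$ for $|y-g^*/2|\le8b$, while $|\log\zeta_{t,i}|\le2bg^*$. At the cemetery point put $\theta^*=0$.

Let $\vartheta_{t,i}$ be the resulting shift of the pair $(Z^0,Z^*)$. Its size is at most $C(b,\varepsilon)+8b$. Under the shifts $\theta^N_i,\dots,\theta^1_i,\vartheta_{t,i}$, the law of $X^*$ on $\mathcal R^c$ is $x_{t,i}\,d\pi$. The expectation of $\varphi_{t,i}(X^*)$ is therefore at least
$$\int_{\mathcal R^c}\varphi_{t,i}\,x_{t,i}\,d\pi+\int_{\mathcal R}x_{t,i}\,d\pi\int\varphi_{t,i}L_{t,i}\,d\nu=\int\varphi_{t,i}\,x_{t,i}\,d\pi.\tag{3.10}$$

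**Step 3: the model.** Let the labels, $H$, $\zeta$ and the auxiliary uniform variable be known at time $0$. Let $W$ be an independent Brownian motion of sufficiently high dimension, run on the clock $\alpha$.

Put $s^*=m-\varepsilon$, so that $\alpha_{s^*}\ge(1-\varepsilon)\alpha_m$. Cut $[0,s^*]$ into $N$ intervals of equal $\alpha$-length. The normalised increments of $W$ over them supply $Z^N,\dots,Z^1$, in this order. Let $\tilde Z_m,\dots,\tilde Z_T$ be supplied in the same way by the intervals $(s^*,m],(m,m+1],\dots,(T-1,T]$, and set
$$(Z^0,Z^*)=(T-m+1)^{-1/2}\sum_{t=m}^T\tilde Z_t.$$
We compute the pools and $X^*$ from these scores, so $X^*\sim\pi$.

Let $M^i=\int u^i\cdot dW$, where $u^i$ is constant on each of the above intervals and is chosen so that the increments of $M^i$ are
$$\theta^k_i\cdot Z^k\quad(k=N,\dots,1),\qquad\sqrt{T-m+1}\,(\vartheta_{t,i}-\vartheta_{t-1,i})\cdot\tilde Z_t\quad(t=m,\dots,T).$$
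Here $\vartheta_{m-1,i}=0$. The integrand is predictable, since $\theta^k_i$ is known when round $k$ starts and every $\vartheta_{t,i}$ is known at time $s^*$.

Put $Y_{t,i}=\mathcal E(M^i)_t$. By Girsanov's theorem, for $t\ge m$ the measure $Y_{t,i}\,d\mathbb P$ applies exactly the shifts $\theta^N_i,\dots,\theta^1_i,\vartheta_{t,i}$. So (3.10) reads
$$\mathbb E[\varphi_{t,i}(X^*)Y_{t,i}]\ge\mathbb E[\varphi_{t,i}(X^*)X^*_{t,i}].$$
By (3.8), $\mathbb E\,c(Y)\ge\mathbb E\,c(X^*)=\int c\,d\pi$.

**Step 4: the volatility.** On $[0,s^*]$ we have $|u^i|^2\le N\max_k|\theta^k_i|^2/\alpha_{s^*}$. Since $\sigma_i^2\,d\alpha\le dv^i$, on this interval
$$d\langle M^i\rangle\le\Gamma(\varepsilon)\,\frac{\log R}{2\alpha_m}\,dv^i,\qquad\Gamma(\varepsilon)=\frac{\varepsilon(1+\varepsilon)^2}{(1-\varepsilon)^3\log(1+\varepsilon)}.\tag{3.11}$$
On $(s^*,T]$ we have $d\langle M^i\rangle\le C(\mathcal V,\varepsilon)\,dv^i$, so (3.11) holds there too when $R$ is large. Now $\Gamma(\varepsilon)\to1$ as $\varepsilon\to0$, and $\log R\sim\frac12\log\log d$. Lemma 2.1 gives the first inequality of the theorem.

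For the second inequality we may take $m=1$. Use Proposition 3.3(ii) and $s^*=0$. Then $u^i$ is known at time $0$, is constant between maturities, and has size at most $C(\mathcal V)\sqrt R$. We conclude by applying Lemma 2.1 conditionally on the information at time $0$. ∎

### 3.3. The case of index-type payoffs

The number of assets entered the proof only through the cut-off $R$. If a small additive error is allowed, it can be removed.

**Corollary 3.4.** *Let $\delta>0$. There is $\kappa_0=\kappa_0(\mathcal V,\delta)$ such that the following holds for all $d$ and all $\kappa\ge\kappa_0$. Let $\mathbf v$ and $\check\mu$ be as in Theorem 3.1. Let $c\in\mathcal C_m$ satisfy $|c(x)-c(y)|\le\sum_{t,i}w_{t,i}|x_{t,i}-y_{t,i}|$, with nonnegative weights summing to $1$. Then*
$$\overline{\mathsf{OT}}(\check\mu,c)\le\mathsf{UC}_\kappa(\mathbf v,c)+\exp\big(-e^{(4\alpha_m-\delta)\kappa^2}\big).$$

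*Proof.* Repeat the preceding proof, with $R$ defined by $\kappa^2=\Gamma(\varepsilon)\log R/(2\alpha_m)$, with $\nu=\pi$ and with $X^*=\xi_J$. Replace $g_i$ by $g_i\mathbf 1_{\{g_i\le R\}}$, and take $L_{t,i}$ proportional to $x_{t,i}\mathbf 1_{\{g_i\le R\}}+\mathbf 1_{\{g_i>R\}}$. By Cauchy–Schwarz, $\|L_{t,i}-x_{t,i}\|_{L^1(\pi)}\le C(\mathcal V)e^{-R^2/4}$. Since $|\varphi_{t,i}|\le w_{t,i}$, (3.8) gives
$$\mathbb E\,c(Y)\ge\int c\,d\pi-C(\mathcal V)e^{-R^2/4}.$$
Finally $R^2=\exp(4\alpha_m\kappa^2/\Gamma(\varepsilon))$. Take $\varepsilon$ small and then $\kappa_0$ large. ∎

## 4. The Lower Bound – options on many baskets

**Theorem 4.1.** (i) *Let $0<\delta<1$. For all large $d$ there are $\mathbf v\in\mathcal V^d$ and a payoff $c=(1-\min_\omega I_\omega)^+$ such that*
$$\overline{\mathsf{MMOT}}(\check\mu^{\mathbf v},c)\ge1-\delta\qquad\text{and}\qquad\mathsf{UC}_{(1-\delta)\kappa^*_{d,m}}(\mathbf v,c)\le\delta.$$
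*Here the $I_\omega$ are at most $d^{1/4}$ linear combinations, with nonnegative weights, of prices at dates $m$ and $T$.*

(ii) *There is $\gamma=\gamma(\mathcal V)>0$ such that, for all large $d$, some $\mathbf v\in\mathcal V^d$ and $c\in\mathcal C_T$ satisfy*
$$\overline{\mathsf{MMOT}}(\check\mu^{\mathbf v},c)>\mathsf{BS}_{\gamma(\log d)^{1/4}}(\mathbf v,c).$$

Both parts use the same family of markets, which we describe first.

### 4.1. A calibrated model with a crash

Let $\mathcal V_0\subset\mathcal V$ be finite and $0<\varepsilon<1/10$. We are given levels $2\le r_0<\dots<r_N$ and dates $t_k\in\{m,T\}$. In this section $n_k$ is the largest power of $2$ not exceeding $e^{r_k^2/2}$.

Let $\mathbb F$ be the field with $Q=n_N$ elements. For each $k$ choose $V_k\subset\mathbb F$ with $Q/n_k$ elements. Let $\mathcal A_k$ be the family of the $Q(Q-1)$ sets $aV_k+a'$, with $a,a'\in\mathbb F$ and $a\neq0$, counted with multiplicity. Each $\omega\in\mathbb F$ lies in a fraction $1/n_k$ of these sets. For a family $(y_A)_{A\in\mathcal A_k}$, write $\bar y$ for its average and $y^\omega$ for its average over the sets $A\ni\omega$.

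**Lemma 4.2.** *If the $y_A$ lie in a Hilbert space, then $\sum_{\omega\in\mathbb F}\|y^\omega-\bar y\|^2\le n_k\max_A\|y_A\|^2$.*

*Proof.* Write $n=n_k$ and $h_\omega(A)=\mathbf 1_{\{\omega\in A\}}-1/n$. Then $y^\omega-\bar y$ is $n$ times the average of $y_Ah_\omega(A)$. Consider the Gram matrix of the $h_\omega$ under the uniform law on $\mathcal A_k$. Its diagonal entries are $n^{-1}(1-n^{-1})$ and its row sums vanish. Its off-diagonal entries are equal, because the affine group acts $2$-transitively on $\mathbb F$. So its largest eigenvalue is $n^{-1}(1-n^{-1})Q/(Q-1)\le1/n$. This proves the bound for scalars, with the average of $y_A^2$ in place of the maximum. Sum it over an orthonormal basis. ∎

The market has one asset, with variance curve $v$, for each triple $(k,v,A)$ with $0\le k\le N$, $v\in\mathcal V_0$ and $A\in\mathcal A_k$. Any further assets are ignored by the payoffs. Our payoffs observe asset $(k,v,A)$ only at date $t_k$, and we denote that price by $x_{k,v,A}$. Thus $x^\omega_{k,v}$ is an equally weighted basket. Put
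$$\rho_{k,v}=\exp\big(-(1-\varepsilon)r_k\sqrt{v_{t_k}}\big).$$

**Lemma 4.3.** *There are $\Lambda\ge1$ and $r_{\min}$, depending only on $\mathcal V_0$ and $\varepsilon$, such that the following holds if $r_0\ge r_{\min}$. There are a random vector $X'=(X'_{k,v,A})$ and a random point $\omega\in\mathbb F$ such that:*

(a) $\overline{\mathsf{MMOT}}(\check\mu^{\mathbf v},c)\ge\mathbb E\,c(X')$ *for every convex function $c$ of $(x_{k,v,A})$;*

(b) *with probability at least $1-3\varepsilon$, there are numbers $S_{k,v}\in[1/\Lambda,\Lambda]$ such that $X'_{k,v,A}=\rho_{k,v}S_{k,v}$ whenever $\omega\in A$, and $X'_{k,v,A}=S_{k,v}$ otherwise.*

*Proof.* For each $v\in\mathcal V_0$ take a Black–Scholes path $S^v$ with variance curve $v$. Choose $\Lambda$ so that, with probability at least $1-\varepsilon$, all these paths lie in $[1/\Lambda,\Lambda]$ at all maturities. Let $\omega$ be uniform and known from the start. At each of the dates $m$ and $T$, reveal a coin which shows heads with probability $1-\varepsilon$. All these variables are independent.

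Fix an asset $(k,v,A)$ and write $t=t_k$, $r=r_k$, $\rho=\rho_{k,v}$. The asset follows $S^v$ up to date $t-1$. If $\omega\in A$ and $S^v_{t-1}\in[1/\Lambda,\Lambda]$, we use the coin of date $t$ and put
$$X'_{k,v,A}=\rho\,S^v_{t-1}\ \text{ on heads},\qquad X'_{k,v,A}=\frac{1-(1-\varepsilon)\rho}{\varepsilon}\,S^v_{t-1}\ \text{ on tails}.$$
Otherwise $X'_{k,v,A}=S^v_{t-1}$. This is a martingale step, and (b) holds.

We claim that the law of $X'_{k,v,A}$ is dominated by $\mathrm{LN}(v_t)$ in convex order. The step moves mass at most $2e^{-r^2/2}$, and only within the interval $[\rho/\Lambda,\Lambda/\varepsilon]$. It does not change call prices with strikes outside this interval. It raises the other call prices by at most $2e^{-r^2/2}\Lambda/\varepsilon$. On the other hand, the Black–Scholes call price with strike $K$ and total variance $w$ has $w$-derivative
$$\frac{\sqrt K}{2\sqrt{2\pi w}}\exp\Big(-\frac{(\log K)^2}{2w}-\frac w8\Big).$$
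Integrate this over $\max(v_{t-1},(1-\varepsilon)v_t)\le w\le v_t$. For strikes in the above interval, the call price increases between dates $t-1$ and $t$ by at least $\exp(-(1-\varepsilon)r^2/2-O(r))$. The claim follows for large $r$.

Obtain the price at date $t$ by applying to $X'_{k,v,A}$ a mean-preserving kernel to $\mathrm{LN}(v_t)$, independently for each asset. After date $t$, continue with independent lognormal returns. Give any further assets independent Black–Scholes paths. The result is a joint martingale with the required marginals, and Jensen's inequality gives (a). ∎

### 4.2. Uncertain correlation

By Lemma 4.2, only about $n_k$ of the baskets at level $k$ can move away from their common average. We use this to bound how quickly a single basket can fall at all the levels.

*Proof of Theorem 4.1(i).* **Step 1: the payoff.** Put $\ell=\log\log d$, $\varepsilon=\delta/11$ and $\kappa=(1-\delta)\kappa^*_{d,m}$. All limits are as $d\to\infty$. For $t\le m$, let $v^{(t)}\in\mathcal V$ minimise $(v_t-v_{t-1})/v_T$, and let $\mathcal V_0$ be the set of these curves.

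Take $r_k=\ell^2(1+\varepsilon)^k$, and let $N$ be the largest integer with $r_N^2\le\frac12\log d$. Then $N\log(1+\varepsilon)\sim\ell/2$ and $Q\le d^{1/4}$. So we use at most $(N+1)TQ^2\le d$ assets. Let $t_0=m$, and $t_k=T$ for $k\ge1$. Define
$$I_\omega(x)=\sum_{k,v}\lambda_{k,v}\,x^\omega_{k,v},\qquad\lambda_{k,v}=\exp\big((1-2\varepsilon)r_k\sqrt{v_{t_k}}\big).$$
On the event in Lemma 4.3(b), $I_\omega(X')\le\Lambda\sum_{k,v}\lambda_{k,v}\rho_{k,v}\to0$. Hence the MMOT price is at least $1-4\varepsilon$ for large $d$.

Now consider any model $Y=\mathcal E(M)$ in the definition of $\mathsf{UC}_\kappa$. Since $c\le1$, it is enough to show that $\mathbb P(c(Y)>0)\to0$, uniformly over such models. Put
$$B_{k,v,A}=-\frac{M_{k,v,A}}{\kappa\sqrt{v_T}}.$$
The averages $B^\omega_{k,v}$ and $\bar B_{k,v}$ are continuous martingales. By the Kunita–Watanabe inequality, their quadratic variation measures are at most $dv/v_T$.

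Call $\omega$ *successful* if $I_\omega(Y)<1$. By the inequality of arithmetic and geometric means, a successful $\omega$ satisfies, for all $k$ and $v$,
$$B^\omega_{k,v}(t_k)\ge(1-2\varepsilon)\frac{r_k}{\kappa}\sqrt{\frac{v_{t_k}}{v_T}}-\frac{\kappa\sqrt{v_T}}2.\tag{4.1}$$

**Step 2: stopping times.** With $\inf\emptyset=\infty$, let
$$\tau_k^\omega=\inf\big\{s\le T:\ |B^\omega_{l,v}(s)-\bar B_{l,v}(s)|\ge1\text{ for some }l\le k,\ v\in\mathcal V_0\big\}.$$
Then $0<\tau^\omega_N\le\dots\le\tau^\omega_0$. Doob's maximal inequality and Lemma 4.2, applied in $L^2(\mathbb P)$, give
$$\sum_\omega\mathbb P(\tau^\omega_k\le T)\le T\sum_{l\le k}n_l\le2Te^{r_k^2/2}.\tag{4.2}$$

For each $\omega$ we define some further martingales, dropping $\omega$ from the notation. Let $\Sigma_k$ start at $0$, have the increments of $B^\omega_{k,v^{(t)}}$ during each period $(t-1,t]$ with $t\le m$, and be constant after $m$. Then $d\langle\Sigma_k\rangle\le\mathbf 1_{[0,m]}\,d\alpha$. Put
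$$U(s)=\sum_{k=1}^N\frac{\Sigma_k(s)-\Sigma_k(s\wedge\tau_k)}{r_k}.$$
This process vanishes up to $\tau_N$. For $s>\tau_N$, let $k(s)=\min\{k\ge1:\tau_k<s\}$. With $w=(1+\varepsilon)/\varepsilon$ we have $\sum_{k\ge k(s)}r_k^{-1}\le w/r_{k(s)}$, so
$$\int r_{k(s)}^2\,d\langle U\rangle\le w^2\alpha_m.\tag{4.3}$$
Finally let $\mathcal N=\beta\int r_{k(s)}^2\,dU$, where $\beta>0$ is a deterministic number chosen in Step 5.

**Step 3: three events.** With probability tending to $1$, the following hold simultaneously.

- (A) $\sup_s|\bar B_{k,v}(s)|\le\ell$ for all $k,v$.
- (B) For all $\omega,k,l,v$ with $\tau_l\le T$, we have $\sup_{s\ge\tau_l}|B^\omega_{k,v}(s)-B^\omega_{k,v}(\tau_l)|\le2r_l$.
- (C) For all $\omega$ and $k\ge1$ with $\tau_k\le T$,
$$\mathcal N(T)-\mathcal N(\tau_k)-\tfrac12\big(\langle\mathcal N\rangle_T-\langle\mathcal N\rangle_{\tau_k}\big)\le(1+\varepsilon)r_k^2/2.$$

Indeed, (A) fails with probability at most $(N+1)T/\ell^2$, by Doob's inequality. Conditionally on the past at the relevant stopping time, a single inequality in (B) fails with probability at most $2e^{-2r_l^2}$. A single inequality in (C) fails with conditional probability at most $e^{-(1+\varepsilon)r_k^2/2}$. Both bounds come from exponential supermartingales. Summing by means of (4.2), the probability that (B) or (C) fails is at most
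$$4T^2(N+1)\sum_le^{-3r_l^2/2}+2T\sum_ke^{-\varepsilon r_k^2/2}\to0.$$
These estimates do not depend on the model. It remains to show that, for large $d$, no $\omega$ is successful when (A)–(C) hold. Suppose that one is.

**Step 4: $U(T)$ is large.** By (A), $|B^\omega_{k,v}(s)|\le\ell+1$ for $s\le\tau_k\wedge T$. The ratio $r_k/\kappa$ is at least of order $\ell^{3/2}$, and $\kappa=O(\sqrt\ell)$. So (4.1) with $k=0$ forces $\tau_0\le m$. For $k\ge1$ and all $v\in\mathcal V_0$, it gives
$$B^\omega_{k,v}(T)-B^\omega_{k,v}(\tau_k)\ge(1-3\varepsilon)r_k/\kappa.$$

Fix $k\ge1$. Let $t\le m$ be the integer with $\tau_k\in(t-1,t]$, and let $l(k)\le k$ be the least index $l$ with $\tau_l\le t$. On $[\tau_k,t]$, the processes $\Sigma_k$ and $B^\omega_{k,v^{(t)}}$ have the same increments. By (B), after time $t$ every increment of every $B^\omega_{k,v}$ is at most $4r_{l(k)}$ in absolute value. Therefore
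$$\Sigma_k(T)-\Sigma_k(\tau_k)\ge(1-3\varepsilon)r_k/\kappa-4Tr_{l(k)}.$$
The index $l(k)$ takes at most $T$ values, so $\sum_kr_{l(k)}/r_k\le Tw$. Hence
$$U(T)\ge(1-3\varepsilon)N/\kappa-4T^2w.\tag{4.4}$$

**Step 5: $U(T)$ is small.** Put $a_k=r_k^{-2}-r_{k+1}^{-2}$ for $1\le k<N$, and $a_N=r_N^{-2}$. Then
$$\sum_{k\ge1:\ \tau_k<s}a_k=r_{k(s)}^{-2}\quad(s>\tau_N),\qquad\sum_{k=1}^Na_kr_k^2\le2\varepsilon N+1.$$
Multiply the $k$-th inequality in (C) by $a_k$ and sum over $k$. Using (4.3), we get
$$\beta U(T)-\tfrac12\beta^2w^2\alpha_m\le\tfrac12(1+\varepsilon)(2\varepsilon N+1).$$
With $\beta^2=(1+\varepsilon)(2\varepsilon N+1)/(w^2\alpha_m)$, this becomes
$$U(T)\le w\sqrt{(1+\varepsilon)(2\varepsilon N+1)\alpha_m}.$$
Compare this with (4.4), and use $\varepsilon N\ge(1-o(1))\ell/2$. For large $d$ we obtain
$$\kappa\ge(1-o(1))\frac{1-3\varepsilon}{(1+\varepsilon)^{3/2}}\sqrt{\frac{\varepsilon N}{2\alpha_m}}\ge(1-5\varepsilon)\kappa^*_{d,m}.$$
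This contradicts $\kappa=(1-11\varepsilon)\kappa^*_{d,m}$. ∎

### 4.3. Deterministic correlation

*Proof of Theorem 4.1(ii).* Use a single curve $v\in\mathcal V$, which we drop from the indices. Take $\varepsilon=1/20$, $N=1$ and $t_0=t_1=T$. Let $r_0\ge\max(2,r_{\min})$ be a constant with $\rho_0\le1/2$, and let $r_1^2=\frac12\log d$. Put $K=1/(16\Lambda)$, $\lambda=\rho_1^{-1/4}$ and
$$c(x)=\max_\omega\big(D_\omega(x)-\lambda^2x_1^\omega-K\big)^+,\qquad D_\omega(x)=\bar x_0-x_0^\omega.$$
On the event in Lemma 4.3(b), for large $d$,
$$D_\omega(X')\ge\Lambda^{-1}(1-\rho_0)(1-1/n_0)\ge4K,\qquad\lambda^2(X'_1)^\omega\le\Lambda\rho_1^{1/2}\le K.$$
So the MMOT price is at least $K$.

Choose $\kappa$ so that $s^2:=\kappa^2v_T=\frac1{16}\log\lambda$. This is a constant multiple of $(\log d)^{1/4}$. In a model from the definition of $\mathsf{BS}_\kappa$, each terminal price has the form $\exp(u\cdot Z-s^2/2)$, where $|u|=s$ and $Z$ is a common standard normal vector.

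The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). It maps $\exp(\sqrt3\,u\cdot Z-3s^2/2)$, whose squared $L^2$ norm is $e^{3s^2}$, to $\exp(u\cdot Z-s^2/2)$. By linearity and Lemma 4.2,
$$\sum_\omega\|D_\omega(Y)\|_{L^4}^2\le n_0e^{3s^2}=n_0\lambda^{3/16}.$$
Next, the basket $Y_1^\omega$ is at least the corresponding geometric mean, whose logarithm is normal with mean $-s^2/2$ and variance at most $s^2$. Hence
$$\mathbb P(Y^\omega_1\le1/\lambda)\le\exp\Big(-\frac{(\log\lambda)^2}{8s^2}\Big)=\lambda^{-2}.$$
Finally, for real $D$ and $y>0$,
$$(D-\lambda^2y-K)^+\le D^2\big(K^{-1}\mathbf 1_{\{y\le1/\lambda\}}+\lambda^{-1}\big).$$
Summing over $\omega$ and using Cauchy–Schwarz, we get $\mathbb E\,c(Y)\le n_0(K^{-1}+1)\lambda^{-13/16}$. This bound does not depend on the model and tends to $0$. ∎

## 5. A result for local volatility surfaces

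We now show that the order $\sqrt{\log\log d}$ does not depend on flat smiles, and that it is attained in every market of a natural class.

Fix $0<\underline\sigma\le\overline\sigma$. Let $\sigma_1,\dots,\sigma_d:[0,T]\times(0,\infty)\to[\underline\sigma,\overline\sigma]$ be measurable, and Lipschitz in $\log x$ uniformly in time. Consider
$$dY^i_s=\kappa\,\sigma_i(s,Y^i_s)\,Y^i_s\,dW^i_s,\qquad Y^i_0=1.\tag{5.1}$$
Let $\check\mu$ be the marginals obtained for $\kappa=1$. Let $\mathsf{LV}_\kappa(c)$ be the supremum of $\mathbb E\,c(Y)$ over all choices of Brownian motions $W^1,\dots,W^d$ in a common filtration.

**Theorem 5.1.** *Let $0<\delta<1/2$. There is $d_0=d_0(T,\underline\sigma,\overline\sigma,\delta)$ such that the following holds for all $d\ge d_0$ and all such $\sigma_1,\dots,\sigma_d$.*

(i) *If $\kappa\ge2(\overline\sigma/\underline\sigma)\sqrt{T\log\log d}$, then $\overline{\mathsf{MMOT}}(\check\mu,c)\le\mathsf{LV}_\kappa(c)$ for all $c\in\mathcal C_1$.*

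(ii) *There is a European put $c$, with strike $1$, on the worst of finitely many long-only baskets, such that $\overline{\mathsf{MMOT}}(\check\mu,c)\ge1-\delta$ and $\mathsf{LV}_\kappa(c)\le\delta$ for all $\kappa\le\frac18(\underline\sigma/\overline\sigma)\sqrt{(\log\log d)/T}$.*

*Proof.* We begin with a variant of Lemma 2.1. Suppose that $d\langle M^i\rangle=a^2ds$ for a constant $0\le a\le\kappa\underline\sigma/2$. With new independent Brownian motions $\tilde W^i$, solve
$$dY^i=Y^i\Big(dM^i+\sqrt{\kappa^2\sigma_i(s,Y^i)^2-a^2}\ d\tilde W^i\Big).$$
A solution exists because the equation for $\log Y^i$ has bounded Lipschitz coefficients. By Lévy's characterisation, $Y^i$ satisfies the equation in (5.1) for some Brownian motion $W^i$. Moreover,
$$\mathbb E[Y^i_s\mid M,Y_0]=Y^i_0\,\mathcal E(M^i)_s.\tag{5.2}$$

(i) Lemma 2.1, applied to a single asset, gives $\mu_{t,i}\preceq_{cx}\mathrm{LN}(\overline\sigma^2t)$. Apply Theorem 3.1 to the single curve $v_t=\overline\sigma^2t$, for which $\alpha_1=1/T$. For large $d$ it bounds the MMOT price by a supremum over models with $d\langle M^i\rangle=a^2ds$, where $a=\overline\sigma\sqrt{T\log\log d}$. Since $a\le\kappa\underline\sigma/2$, (5.2) and Jensen's inequality finish the proof.

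(ii) Apply Theorem 4.1(i) with one maturity and the single variance $\underline\sigma^2/4$. It gives a put $c$ of the required form and a random vector $F$, with coordinates distributed as $\mathrm{LN}(\underline\sigma^2/4)$, such that $\mathbb E\,c(F)\ge1-\delta$. The supremum is attained here because $c$ is bounded and continuous and the set of couplings is weakly compact.

Let $S^1,\dots,S^d$ solve (5.1) with $\kappa=1$, independently of each other and of $F$. By (5.2), applied on $[T-1,T]$, the law of $S^i_{T-1}F_i$ is dominated by $\mu_{T,i}$ in convex order. Follow $S$ up to date $T-1$, multiply by $F$, and apply independent mean-preserving kernels to reach the laws $\mu_{T,i}$. This defines an element of $\mathcal M(\check\mu)$. Two applications of Jensen's inequality show that it prices $c$ at no less than
$$\mathbb E\,c\big((S^i_{T-1}F_i)_i\big)\ge\mathbb E\,c(F)\ge1-\delta.$$

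Conversely, take any model (5.1) and rescale time to $[0,1]$. By Lemma 2.1, its price for $c$ is at most the one-period uncertain correlation price with multiplier
$$2\kappa\sqrt T\,\overline\sigma/\underline\sigma\le\tfrac14\sqrt{\log\log d}.$$
This is half of the one-period value of $\kappa^*_{d,1}$. By Theorem 4.1(i) and monotonicity in the multiplier, the price is at most $\delta$. ∎
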